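\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}

\title{Resilient Consensus in Robust Networks: One Short Proof for Discrete and Continuous Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits consensus in a network with at most $F$ malicious nodes, each of which shows the same value to all of its out-neighbors. The other nodes run the local filtering protocol ARC-P with parameter $F$ and with weights bounded above and away from zero. LeBlanc, Zhang, Sundaram, and Koutsoukos proved that, on a fixed digraph, the protocol guarantees resilient consensus exactly when the digraph is $(F+1,F+1)$-robust. We give a short, self-contained proof that treats discrete and continuous time together. After an exponential rescaling, the distances from a normal node to the two ends of the initial range never decrease, and robustness forces one of the small distances to grow at a fixed rate. The argument applies to every solution of the dynamics, gives exponential convergence, and does not use continuity of the malicious signals.
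\end{abstract}

\section{\uppercase{Introduction}}
\label{S:Intro}
Agents in a large network often have to agree on a value although each of them hears only its neighbors and some of those neighbors may be compromised. A simple defense is to ignore the most extreme values received and to move toward the rest. The Adversarial Robust Consensus Protocol (ARC-P) is a rule of this kind. The basic question about it is which networks allow it to succeed.

LeBlanc, Zhang, Sundaram, and Koutsoukos answered this question for at most $F$ malicious nodes. In both discrete and continuous time, the network must be $(F+1,F+1)$-robust, and this is enough \cite[Theorem~3]{LZSK12}. They prove sufficiency twice. In discrete time, they count the normal nodes lying within a geometrically shrinking margin of the two extreme values. A variant of this argument appears in \cite{LZKS13} and was formalized in \cite{Tekriwal}. Shrinking margins are also used in the Byzantine setting of \cite{Vaidya}. The continuous-time proof is much longer. It considers the nodes that come near an extreme at some point of a short time window. It keeps the two resulting sets disjoint by means of uniform continuity of the adversaries and four forward and backward trajectory estimates, and then runs an induction over windows. The window method is used again in \cite{LZSK13}.

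The shortest continuous-time argument we know for this threat model is due to Angeli and Manfredi \cite{Angeli}. They treat a class of time-invariant, monotone, Lipschitz protocols with bounded continuous adversaries, by analyzing an $\omega$-limit set of a convexified differential inclusion. Their result does not cover time-varying weights or discrete time. Other continuous-time work concerns Byzantine-type adversaries \cite{LK18,Shang}, or a sign-based protocol that tolerates measurable attacks on $(2F+1)$-robust digraphs \cite{Usevitch}.

Here we prove the whole of \cite[Theorem~3]{LZSK12} with a single argument for both time domains. We retain the shrinking margins and the counterexample of \cite{LZSK12}. The change is to measure each node's distance to the extremes in units of the current margin, and to add up these distances, capped at a constant, instead of counting nodes. Each distance is monotone, so progress made at one instant is never lost, even if a different node makes progress at the next. Robustness can therefore be applied one instant at a time. Sets defined over time windows, continuity of the adversaries, and limit sets all become unnecessary.

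Sections~\ref{S:Problem}--\ref{S:Topologies} describe the model, the protocol, and robustness. Section~\ref{S:Results} contains the proof and two consequences of the method. Section~\ref{S:Discussion} compares it with earlier arguments.

\section{\uppercase{Problem Formulation}}
\label{S:Problem}
We work in the model of \cite{LZSK12}. The network is a simple digraph $\cD=\{\cV,\mathcal{E}\}$ on $n\geq2$ nodes, and $\cV_i=\{j\colon (j,i)\in\mathcal{E}\}$ is the set of \emph{neighbors} of $i$. The nodes are divided into a set $\cN$ of $N\geq1$ \emph{normal} nodes and a set $\cA$ of \emph{adversaries}.

\subsection{Update Model}
Node $j$ has a real value $x_j[t]$, where $t\in\mathbb{Z}_{\geq0}$ or $t\in\mathbb{R}_{\geq0}$. We write $Dy[t]=y[t+1]-y[t]$ in discrete time and $Dy[t]=\dot y[t]$ in continuous time. An \emph{execution} is a family of trajectories in which the normal nodes obey the update rule of Section~\ref{S:Algorithm}. In continuous time this is meant in the sense of Carath\'eodory: normal trajectories are locally absolutely continuous, and statements involving $D$ hold for almost every $t$.

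\subsection{Threat Model and Scope of Threats}
The adversaries are \emph{malicious}: the trajectory of $k\in\cA$ is arbitrary, but all nodes that hear $k$ at time $t$ receive the same number $x_k[t]$. In the \emph{$F$-total model}, $|\cA|\leq F$. In the \emph{$F$-local model}, each normal node has at most $F$ adversaries among its neighbors at every time.

In \cite{LZSK12}, a malicious node must also actually depart from the protocol and, in continuous time, must be uniformly continuous. Our sufficiency proof uses neither restriction, and the adversaries in our necessity proof satisfy both.

\subsection{Resilient Asymptotic Consensus}
Put $M[t]=\max_{i\in\cN}x_i[t]$, $m[t]=\min_{i\in\cN}x_i[t]$, and $\Psi[t]=M[t]-m[t]$.

\begin{definition}
A protocol achieves \textbf{resilient asymptotic consensus} under a threat model if, for all adversaries allowed by the model and all initial values, every execution has two properties: the normal values stay in $[m[0],M[0]]$ (\emph{safety}), and they converge to a common limit (\emph{agreement}).
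\end{definition}

\section{\uppercase{Consensus Algorithm}}
\label{S:Algorithm}
\subsection{Description of ARC-P}
Fix an integer $F\geq0$. Among the neighbors whose values are strictly above its own, a normal node $i$ discards the $F$ highest, or all of them if there are fewer than $F$. Among those strictly below its own, it discards the $F$ lowest in the same way. Ties may be broken by any rule. With $\cK_i[t]\subseteq\cV_i$ the set of neighbors kept, the update is
\begin{equation}
\label{E:Update}
Dx_i[t]=\sum_{j\in\cK_i[t]}w_{ij}[t]\,(x_j[t]-x_i[t]).
\end{equation}
The weights satisfy, for constants $\alpha,B>0$,
\begin{equation}
\label{E:Weights}
w_{ij}[t]\geq\alpha\quad(j\in\cK_i[t]),\qquad \sum_{j\in\cK_i[t]}w_{ij}[t]\leq B.
\end{equation}
In discrete time $\alpha<1$ and $B=1-\alpha$, so that a node gives weight at least $\alpha$ to its own value. In continuous time $B$ is arbitrary; for weights bounded by $\beta$, as in \cite{LZSK12}, take $B=(n-1)\beta$.

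The convergence analysis needs only one property of the filter.

\begin{lemma}
\label{L:Filter}
Let $i$ be normal, and let $H\subset\mathbb{R}$ be an open or closed half-line not containing $x_i[t]$. At time $t$, node $i$ keeps a neighbor with value in $H$ if and only if more than $F$ of its neighbors have values in $H$.
\end{lemma}
\begin{IEEEproof}
Suppose that $k$ neighbors have values in $H$. They lie on one side of $x_i[t]$ and are the $k$ most extreme neighbors on that side. Hence exactly $\min\{k,F\}$ of them are discarded.
\end{IEEEproof}

\subsection{ARC-P in Continuous Time}
As in \cite{LZSK12}, the weight rule is understood to admit solutions. We use this only to know that the counterexample in the necessity proof has an execution, and we never use uniqueness. For completeness, existence is easy to check when the weights are measurable functions $w_l[t]\in[\alpha,\beta]$ attached to the positions of the sorted list. If $z_1\leq\dots\leq z_d$ are the differences $x_j-x_i$, $j\in\cV_i$, the right side of (\ref{E:Update}) is
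\[
\sum_{l\leq d-F}w_l[t]\max\{z_l,0\}+\sum_{l>F}w_l[t]\min\{z_l,0\}.
\]
This is globally Lipschitz in the values, uniformly in $t$. Under either scope of threat it vanishes when all normal values are zero, by Lemma~\ref{L:Filter}. Carath\'eodory's theorem thus gives a unique global solution for all measurable adversary trajectories.

\section{\uppercase{Robust Network Topologies}}
\label{S:Topologies}
A group of nodes can filter out the rest of the network if none of its members has many outside neighbors. Robustness, as defined in \cite{LZSK12}, rules out two disjoint groups of this kind, even when a few exceptional members are allowed. For $\cS\subseteq\cV$, let
\[
\cX^r_{\cS}=\{i\in\cS\colon|\cV_i\setminus\cS|\geq r\}.
\]

\begin{definition}
\label{D:Robust}
Let $r,s\geq1$ be integers. The digraph $\cD$ is \textbf{$(r,s)$-robust} if any two nonempty disjoint sets $\cS_1,\cS_2\subset\cV$ satisfy at least one of
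\[
\text{(i) }\cX^r_{\cS_1}=\cS_1,\qquad
\text{(ii) }\cX^r_{\cS_2}=\cS_2,\qquad
\text{(iii) }|\cX^r_{\cS_1}|+|\cX^r_{\cS_2}|\geq s.
\]
It is \textbf{$r$-robust} if it is $(r,1)$-robust, that is, if $\cX^r_{\cS_1}\cup\cX^r_{\cS_2}$ is nonempty for every such pair.
\end{definition}

\section{\uppercase{Resilient Consensus Results}}
\label{S:Results}
We start with a maximum principle, which gives both safety and necessity.

\begin{lemma}
\label{L:Max}
In an execution of ARC-P with parameter $F$, let $\cS$ be a nonempty set of nodes, each of which either has a constant value or is normal with at most $F$ neighbors outside $\cS$. Then $\max_{i\in\cS}x_i$ is nonincreasing and $\min_{i\in\cS}x_i$ is nondecreasing.
\end{lemma}
\begin{IEEEproof}
By symmetry it suffices to treat $h=\max_{i\in\cS}x_i$. By Lemma~\ref{L:Filter} with $H=(h[t],\infty)$, a nonconstant node $i\in\cS$ keeps no value above $h$. So $Dx_i\leq B(h-x_i)$, and this also holds for the constant nodes of $\cS$. In discrete time $B<1$, whence $x_i[t+1]\leq h[t]$. In continuous time $h$ is locally absolutely continuous. At almost every $t>0$, the function $h$ and all $x_i$, $i\in\cS$, are differentiable and the inequality holds. Choose $i\in\cS$ with $x_i[t]=h[t]$. Then $h-x_i$ has a minimum at $t$, so $\dot h[t]=\dot x_i[t]\leq0$.
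\end{IEEEproof}

Under the $F$-total or $F$-local model, the lemma applies to $\cS=\cN$. Thus the intervals $[m[t],M[t]]$ are nested. Safety always holds, and agreement follows once $\Psi[t]\to0$.

\subsection{$F$-Total Model}
Let $\lambda[t]=e^{Bt}$ in continuous time and $\lambda[t]=(1-B)^{-t}$ in discrete time.

\begin{theorem}
\label{T:Main}
Let the normal nodes of a fixed digraph $\cD$ run ARC-P with parameter $F$ and weights as in (\ref{E:Weights}), in discrete or continuous time. The protocol achieves resilient asymptotic consensus under the $F$-total malicious model if and only if $\cD$ is $(F+1,F+1)$-robust. In that case, with $T=\lceil 2N/\alpha\rceil$, every execution satisfies
\begin{equation}
\label{E:Contraction}
\Psi[t_0+T]\leq\Big(1-\frac{1}{2\lambda[T]}\Big)\Psi[t_0]\qquad\text{for all }t_0\geq0.
\end{equation}
\end{theorem}
\begin{IEEEproof}
{\it (Necessity)} Let $\cS_1,\cS_2$ violate (i)--(iii) with $r=s=F+1$, and take $\cA=\cX^{F+1}_{\cS_1}\cup\cX^{F+1}_{\cS_2}$. Then $|\cA|\leq F$, and each of $\cS_1,\cS_2$ contains a normal node. Start $\cS_1$ at $0$, $\cS_2$ at $1$, and all other nodes at $1/2$, and let the adversaries stay constant.\footnote{They do depart from the protocol. All values stay in $[0,1]$, by Lemma~\ref{L:Max} with $\cS=\cV$. An adversary in $\cS_1$ has $F+1$ neighbors with positive values at $t=0$ and, in continuous time, on an initial interval. ARC-P would therefore move it upward. The case of $\cS_2$ is symmetric.} By Lemma~\ref{L:Max}, the values in $\cS_1$ remain $0$ and those in $\cS_2$ remain $1$, so agreement fails.

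{\it (Sufficiency)} It is enough to prove (\ref{E:Contraction}), which gives $\Psi[t]\to0$. The case $\Psi[t_0]=0$ follows from nesting. Otherwise, shift time and apply an increasing affine map to all values, so that $t_0=0$, $m[0]=-1$, and $M[0]=1$. For every node $j$, normal or not, define
\[
p_j[t]=\lambda[t]\,(1-x_j[t]),\qquad q_j[t]=\lambda[t]\,(1+x_j[t]).
\]
Let $i$ be normal. By safety, only adversaries can lie outside $[-1,1]$, so by Lemma~\ref{L:Filter} node $i$ keeps no value outside this interval. Hence $p_j,q_j\geq0$ for $j\in\cK_i\cup\{i\}$. Put $\kappa=1$ in continuous time and $\kappa=1/(1-B)$ in discrete time. In both cases $D(\lambda y)=\kappa\lambda\,(Dy+By)$, so (\ref{E:Update}) and (\ref{E:Weights}) give
\begin{equation}
\label{E:Key}
Dp_i=\kappa\Big[\Big(B-\sum_{j\in\cK_i}w_{ij}\Big)p_i+\sum_{j\in\cK_i}w_{ij}p_j\Big]\geq\alpha\sum_{j\in\cK_i}p_j\geq0.
\end{equation}
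The same holds with $q$ in place of $p$. In particular, $p_i$ and $q_i$ are nondecreasing.

Since $p_j+q_j=2\lambda\geq2$, the sets
\[
\cP[t]=\{j\in\cV\colon p_j[t]<1\},\qquad \cQ[t]=\{j\in\cV\colon q_j[t]<1\}
\]
are disjoint. If one of them has no normal node at time $T$, then $M[T]\leq1-1/\lambda[T]$ or $m[T]\geq-1+1/\lambda[T]$. Either way $\Psi[T]\leq2-1/\lambda[T]$, which is (\ref{E:Contraction}).

Suppose instead that both contain a normal node at time $T$. By monotonicity, they do so at every $t\leq T$. Apply robustness to $\cP[t]$ and $\cQ[t]$. Some \emph{normal} node $i$ in one of these sets has $F+1$ neighbors outside that set: in cases (i) and (ii) because both sets meet $\cN$, and in case (iii) because $|\cA|\leq F$. Say $i\in\cP[t]$, the other case being symmetric. By Lemma~\ref{L:Filter} with $H=(-\infty,1-1/\lambda[t]]$, node $i$ keeps a neighbor $j$ with $p_j[t]\geq1$. Thus $p_i[t]<1$ and, by (\ref{E:Key}), $Dp_i[t]\geq\alpha$.

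Now consider
\[
\Phi=\sum_{i\in\cN}\big(\min\{p_i,2\}+\min\{q_i,2\}\big).
\]
All $2N$ terms are nondecreasing, and we have just found one that grows at rate at least $\alpha$ at time $t$. (In discrete time the cap leaves room for this, since $p_i[t]+\alpha<2$.) Hence $D\Phi\geq\alpha$ on $[0,T)$, and
\[
\Phi[T]\geq\Phi[0]+\alpha T=2N+\alpha T\geq4N.
\]
But at time $T$ every term is at most $2$ and some term is below $1$, so $\Phi[T]<4N$. This is a contradiction.
\end{IEEEproof}

Because the proof looks at the digraph one instant at a time, it also applies to switching networks, with no dwell time. Below, the size of a set of times is its Lebesgue measure in continuous time and its cardinality in discrete time.

\begin{corollary}
\label{C:Varying}
Let the normal nodes run ARC-P with parameter $F$ and weights as in (\ref{E:Weights}) on a digraph $\cD[t]$ that depends measurably on $t$. Suppose there is an integer $T$ such that, for all sufficiently large $t_0$, the set of $t\in[t_0,t_0+T)$ at which $\cD[t]$ is $(F+1,F+1)$-robust has size at least $2N/\alpha$. Then every execution under the $F$-total malicious model satisfies safety and agreement.
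\end{corollary}
\begin{IEEEproof}
Lemma~\ref{L:Filter}, Lemma~\ref{L:Max} for $\cS=\cN$, and (\ref{E:Key}) hold with the same proofs. In the sufficiency argument, $D\Phi\geq\alpha$ at the robust times and $D\Phi\geq0$ at the others, so again $\Phi[T]\geq4N$. Thus (\ref{E:Contraction}) holds with the given $T$ for all large $t_0$.
\end{IEEEproof}

This contains \cite[Corollary~2]{LZSK12}. For intermittent robustness in discrete time, see \cite{LZKS13}.

\subsection{$F$-Local Model}
The sufficient condition of \cite[Theorem~4]{LZSK12} follows by changing one step.

\begin{corollary}
On a fixed $(2F+1)$-robust digraph, ARC-P with parameter $F$ and weights as in (\ref{E:Weights}) achieves resilient asymptotic consensus under the $F$-local malicious model, and (\ref{E:Contraction}) holds with $T=\lceil2N/\alpha\rceil$.
\end{corollary}
\begin{IEEEproof}
Safety and (\ref{E:Key}) use only that a normal node has at most $F$ adversary neighbors. To find the node $i$, apply $(2F+1)$-robustness to $\cP[t]\cap\cN$ and $\cQ[t]\cap\cN$. Say $i\in\cP[t]\cap\cN$ has $2F+1$ neighbors outside $\cP[t]\cap\cN$. At least $F+1$ of them are normal, and so lie outside $\cP[t]$. The rest of the sufficiency proof is unchanged.
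\end{IEEEproof}

\section{\uppercase{Discussion}}
\label{S:Discussion}
Several ingredients above are known. In discrete time, $\cP[t]$ and $\cQ[t]$ are exactly the sets used in \cite{LZSK12}. The factor $e^{Bt}$ is the usual integrating factor, which also appears in the trajectory estimates of that paper, and differentiating a maximum as in Lemma~\ref{L:Max} is standard. The fact that a malicious node cannot support both extremes at the same instant is central to \cite{Angeli} as well. What we add is the use of (\ref{E:Key}) together with the capped sum $\Phi$, which turns this instantaneous fact directly into a contraction.

The gain lies in continuous time and in having one proof instead of two. In discrete time $\kappa\alpha=1$, so the node found by robustness leaves its set in a single step. One may then simply count nodes, which is the short argument of \cite{LZSK12} and gives a better constant than (\ref{E:Contraction}). In continuous time the adversaries can change which node is being pulled inward before any node has left its set. A count does not register such partial progress, while $\Phi$ does. Table~\ref{Tab:Compare} summarizes the comparison.

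\begin{table}[ht]
\centering
\caption{Continuous-time sufficiency proofs for malicious adversaries.}
\label{Tab:Compare}
\begin{tabular}{|l|l|l|l|}
\hline
 & \cite{LZSK12} & \cite{Angeli} & This paper\\ \hline
Main tool & induction over time windows & limit set of a differential inclusion & one monotone sum\\ \hline
Adversary signals & uniformly continuous & bounded, continuous & any, given an execution\\ \hline
Time-varying weights & yes & no & yes\\ \hline
Discrete time & separate proof & not treated & same proof\\ \hline
Rate obtained & none & none & exponential\\ \hline
\end{tabular}
\end{table}

\begin{thebibliography}{9}
\bibitem{LZSK12}
H.~J. LeBlanc, H.~Zhang, S.~Sundaram, and X.~Koutsoukos, ``Consensus of multi-agent networks in the presence of adversaries using only local information,'' in \emph{Proc. HiCoNS}, 2012. Result numbers refer to the version with proofs, arXiv:1205.3676.

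\bibitem{LZKS13}
H.~J. LeBlanc, H.~Zhang, X.~Koutsoukos, and S.~Sundaram, ``Resilient asymptotic consensus in robust networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~31, no.~4, pp.~766--781, 2013.

\bibitem{Tekriwal}
M.~Tekriwal, A.~Tachna-Fram, J.-B. Jeannin, M.~Kapritsos, and D.~Panagou, ``Formally verified asymptotic consensus in robust networks,'' arXiv:2202.13833, 2022.

\bibitem{Vaidya}
N.~H. Vaidya, L.~Tseng, and G.~Liang, ``Iterative approximate Byzantine consensus in arbitrary directed graphs,'' in \emph{Proc. ACM PODC}, 2012. See also Part~II, arXiv:1202.6094.

\bibitem{LZSK13}
H.~J. LeBlanc, H.~Zhang, S.~Sundaram, and X.~Koutsoukos, ``Resilient continuous-time consensus in fractional robust networks,'' arXiv:1303.2709, 2013.

\bibitem{Angeli}
D.~Angeli and S.~Manfredi, ``On adversary robust consensus protocols through joint-agent interactions,'' arXiv:1901.02725, 2019.

\bibitem{LK18}
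H.~J. LeBlanc and X.~Koutsoukos, ``Resilient first-order consensus and weakly stable, higher order synchronization of continuous-time networked multiagent systems,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~5, no.~3, 2018.

\bibitem{Shang}
Y.~Shang, ``Resilient consensus of switched multi-agent systems,'' \emph{Systems \& Control Letters}, vol.~122, pp.~12--18, 2018.

\bibitem{Usevitch}
J.~Usevitch and D.~Panagou, ``Resilient finite-time consensus: A discontinuous systems perspective,'' arXiv:2002.00040, 2020.
\end{thebibliography}

\end{document}
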